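# Pose Graph Optimization under Rank-Two Lie-Theoretic Noise: Exact Recovery with a Sharp Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments show that modeling correlated, Lie-theoretic noise reduces the error of planar pose graph optimization (PGO) by roughly 10% to 25%. We determine when it removes the error altogether. Suppose that every edge has a known covariance of rank two with nonzero heading variance. For noise of any size and any true poses, we characterize the relative poses that the measurements almost surely determine exactly. On a 6-edge-connected graph all of them have this property, and on a simple graph of maximum degree five none does. If the missing eigenvalue is raised to $\varepsilon^2$, the maximum likelihood estimate has median edge error $O(\varepsilon)$ on every 7-edge-connected graph, with high probability. The constant is independent of the graph, provided that edge lengths are bounded and the rank-two covariances lie in a compact set. For such covariances, bounded maps and polylogarithmic edge connectivity, we give a polynomial-time recovery algorithm. We also prove a three-dimensional version of exact recovery.

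## I. Introduction

Pose graph optimization (PGO) estimates a set of poses from noisy measurements of the motions between them. Certifiable solvers such as SE-Sync [2] treat this noise as isotropic. A more faithful model is a correlated Gaussian on the Lie algebra [3], [4]. Warke, Ramos, Ganesh, Brink and Hale [1] optimized the resulting objective over planar unit dual quaternions (PUDQs). Their errors were about 12%, 19% and 27% below those of isotropic solvers, on graphs with 1.25, 1.6 and 2.07 edges per pose.

These results raise the question of how large the gain can be, and which property of the graph controls it. We study the limit of strong correlation, in which one eigenvalue of each covariance tends to zero while the other two stay fixed. Linearization suggests that the answer depends on the geometry. For example, if all poses face the same way and only their sideways offsets are measured precisely, it predicts that the forward errors persist on every graph.

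That prediction is wrong. Because rigid motions do not commute, the noise on each edge tilts the direction in which that edge is precise, and enough randomly tilted constraints determine every pose. Whether there are enough depends only on the graph.

For known covariances of rank two with nonzero heading variance, we prove the following.

- We characterize the relative poses that are almost surely determined exactly, for arbitrary true poses and noise levels (Theorem 1). The criterion can be checked in polynomial time. Edge connectivity six suffices for full recovery, and five does not.
- When the third eigenvalue is $\varepsilon^2$, the geometric mean and the median of the edge errors of the maximum likelihood estimate are $O(\varepsilon)$, uniformly over 7-edge-connected graphs (Theorem 2). This needs bounded edge lengths and a compact set of covariances.
- For such covariances and maps of bounded diameter, polylogarithmic edge connectivity allows recovery in polynomial time (Theorem 3).

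In three dimensions, edge connectivity twelve suffices for exact recovery when the covariances have rank five and a nonsingular rotational block (Theorem 4).

Earlier guarantees concern the optimizer more than the attainable accuracy. The analysis in [1] addresses convergence to stationary points, [5] and [6] study convex relaxations with anisotropic weights, and [7] gives optimality conditions for an isotropic cost. The closest mathematical results come from rigidity theory. Tay [8] characterized generically rigid body-bar frameworks by spanning tree packing, and Connelly, Jordán and Whiteley [9] characterized the globally rigid ones by redundant rigidity. Both assume generic constraints. Our covariances and poses need not be generic, and our criterion differs from redundant rigidity. The converse relies on the planar molecular theorem of Jackson and Jordán [10]. We also use the projective view of planar motions due to Blaschke and Grünwald [12], and power counting in the manner of Weinberg [13].

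Section II gives preliminaries and Section III states the problem. Sections IV and V analyze identifiability and accuracy, and Section VI presents the algorithm. Section VII gives examples and Section VIII concludes. The appendices treat initialization and three dimensions.

## II. Preliminaries

### A. Planar dual quaternions

We write the four-dimensional real algebra of planar dual quaternions as $\mathcal A=\mathbb C^2$, with
$$(q,v)(q',v')=(qq',\,qv'+v\bar q'),\qquad \overline{(q,v)}=(\bar q,-v).$$
Then $\bar xx=|q|^2$, so $x=(q,v)$ is invertible exactly when $q\ne0$. A PUDQ has $|q|=1$ and represents the motion $p\mapsto q^2p+2qv$. The elements $\pm x$ represent the same motion. We identify them, since only zeros and absolute values of our constraint functions will matter.

The Lie algebra is $\mathfrak g=\{(\mathrm i\phi,v):\phi\in\mathbb R\}\cong\mathbb R^3$. We call the half-angle $\phi$ the *heading coordinate*, and elements with $\phi=0$ *translations*. We have $\mathcal A=\mathbb R\oplus\mathfrak g$, and $\operatorname{pu}x$ denotes the component of $x$ in $\mathfrak g$. Linear functionals on $\mathfrak g$ are extended to $\mathcal A$ by sending $1$ to $0$.

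### B. Logarithm and exponential maps

As in [1],
$$\operatorname{Exp}u=\cos\phi+(\operatorname{sinc}\phi)\,u,\qquad \operatorname{Log}x=\frac{\operatorname{pu}x}{\operatorname{sinc}\phi(x)},\tag{1}$$
where $\phi(x)\in(-\pi/2,\pi/2]$ is the wrapped half-angle of $x$. Thus $\operatorname{Log}x$ is $\operatorname{pu}x$ times a number in $[1,\pi/2]$. Also, $\operatorname{Log}\operatorname{Exp}u$ is $u$ times a number in $[-1,1]$.

### C. Pose graphs and clusters

Let $G=(V,E)$ be connected, with $N\ge2$ vertices and $M$ directed edges. Parallel edges are allowed, and directions are ignored in all counts. A nonempty vertex set $S$ is *overfull* if it spans more than $3(|S|-1)$ edges.

Apply the following rules until neither is available. After each merger, delete loops and keep parallel edges.

- **(R1)** Merge two vertices that are joined by at least three edges.
- **(R2)** Merge an inclusion-minimal overfull set.

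The merged subsets of $V$, including singletons, are the *clusters*. The final multigraph $G^\circ$ has no overfull set and no triple edge. The procedure takes polynomial time [14], and Theorem 1 will show that the clusters do not depend on the order of the mergers.

If a minimal overfull set $S$ is partitioned into $k\ge2$ parts, the parts span at most $3(|S|-k)$ edges in total. Hence
$$\text{more than }3(k-1)\text{ edges join different parts.}\tag{2}$$

### D. Results from rigidity theory

We use three published results.

**(F1)** [15] The edges of a multigraph with no overfull set can be partitioned into three forests.

**(F2)** [16] Finitely many subspaces $U_e$ have linearly independent representatives if $\dim\sum_{e\in F}U_e\ge|F|$ for every index set $F$.

**(F3)** ([10], see also [11]) Let $\Gamma$ be a simple graph with generic lines $\ell_i$ in the plane assigned to its vertices. Consider the vectors $(\zeta_i)$, $\zeta_i\in\mathfrak g$, such that $\zeta_i-\zeta_j$ is an infinitesimal rotation about $\ell_i\cap\ell_j$ for every edge $ij$. They form a space of dimension
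$$\max_{\mathcal P}\big(3|\mathcal P|-2e_\Gamma(\mathcal P)\big).$$
Here $\mathcal P$ ranges over vertex partitions, and $e_\Gamma(\mathcal P)$ counts the edges between different parts.

## III. Problem Formulation

A covariance on $\mathfrak g$ is *admissible* if it has rank two and its heading variance is positive. Each edge $e$ has a known admissible covariance $\Sigma_e$, with range $H_e$ and unit null vector $\nu_e$. We also write $\nu_e(\cdot)$ for the functional $\langle\nu_e,\cdot\rangle$.

The true poses $X^\star=(x_i^\star)$ are arbitrary, and one pose is anchored at the identity. For $e=(i,j)$ and $\varepsilon\in[0,1]$, we observe
$$z_e=\bar x_i^\star x_j^\star\operatorname{Exp}(\eta_e+\varepsilon\gamma_e\nu_e),\qquad \eta_e\sim\mathcal N(0,\Sigma_e),\quad\gamma_e\sim\mathcal N(0,1),\tag{3}$$
with all noise variables independent.

For $\varepsilon>0$ this is the model of [1], with information matrices $\Omega_e=(\Sigma_e+\varepsilon^2\nu_e\nu_e^\top)^{-1}$. Following [1], a *maximum likelihood estimate* (MLE) is an anchored minimizer of
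$$\mathcal F(X)=\tfrac12\sum_e\|\mathbf e_e(X)\|_{\Omega_e}^2,\qquad \mathbf e_e(X)=\operatorname{Log}(\bar z_e\bar x_ix_j).$$

The error of $X$ on edge $e$ is
$$\delta_e(X)=|\operatorname{pu}h_e(X)|,\qquad h_e(X)=\bar x_jx_i\,\bar x_i^\star x_j^\star.$$
The same formula defines the error $\delta_{ij}$ for any pair of vertices. The root mean square of $\delta_e$ over the edges is denoted $\operatorname{RPE}(X)$. It is within a factor $\pi/2$ of the Lie-theoretic relative pose error in [1].

Define $c_e(X)=\nu_e(\bar x_jx_iz_e)$, and let $c_e^0$ be the same function with $\varepsilon=0$ in (3). By (1), for $\varepsilon>0$,
$$|c_e(X)|\le\varepsilon\|\mathbf e_e(X)\|_{\Omega_e},\qquad 2\mathcal F(X^\star)\le\chi^2:=\sum_e\big(\eta_e^\top\Sigma_e^{+}\eta_e+\gamma_e^2\big).\tag{4}$$
The variable $\chi^2$ is chi-squared with $3M$ degrees of freedom.

When $\varepsilon=0$, a configuration is *consistent* if it could have produced the data, meaning that $z_e\in\pm\bar x_ix_j\operatorname{Exp}(H_e)$ for every edge. By (1), this is equivalent to $c_e^0(X)=0$ for every edge.

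**Problem 1.** Determine which relative poses can be recovered exactly when $\varepsilon=0$, how the error of the MLE depends on $\varepsilon$, and when recovery is computationally efficient.

## IV. Identifiability Analysis

We will establish three facts.

1. The noise makes the constraints generic.
2. Generic constraints determine the relative poses inside each cluster.
3. With positive probability, they admit a second solution that moves all clusters relative to one another.

**Lemma 1.** *Put $n_e=\operatorname{Exp}\eta_e$, $y_i=x_i\bar x_i^\star$ and $w_e(a)=\nu_e(\bar x_j^\star\,a\,x_j^\star n_e)$. Then $w_e(1)=0$ and*
$$c_e^0(X)=w_e(\bar y_jy_i).\tag{5}$$
*The directions of the covectors $w_e\in\mathfrak g^*$ are independent. Each has a law with the same null sets as the uniform law on the projective plane.*

*Proof:* Equation (5) follows by substitution. We drop the index $e$. By (1), $n$ lies in $\Pi=\mathbb R\oplus H=\ker\nu$, so $w(1)=0$.

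We claim that the pairing
$$\mathfrak g\times\Pi\to\mathbb R,\qquad(u,n')\mapsto\nu(un')\tag{6}$$
of two three-dimensional spaces is nondegenerate. Otherwise some nonzero $n'\in\Pi$ satisfies $\nu(\mathcal An')=0$. If $n'$ is invertible, this gives $\nu=0$. If it is not, then $n'=(0,v)$ and $\mathcal An'$ is the plane of translations. This plane would then equal $H$, contrary to admissibility. The claim follows. Since conjugation by $x_j^\star$ is invertible on $\mathfrak g$, the map $n\mapsto w$ is a linear isomorphism from $\Pi$ to $\mathfrak g^*$.

Write $\eta=\phi u_1+su_2$, where $u_1\in H$ has heading coordinate one, $u_2\in H$ is a unit translation, and $\phi,s$ are independent nondegenerate Gaussians. Then
$$n=\cos\phi+(\sin\phi)\,u_1+s(\operatorname{sinc}\phi)\,u_2.\tag{7}$$
The direction of $n$ has affine coordinates $(\tan\phi,\,s\tan\phi/\phi)$. This map is a diffeomorphism from the strip $|\phi|<\pi/2$ onto $\mathbb R^2$, and a local diffeomorphism almost everywhere else. The assertion about null sets follows. ∎

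Thus the consistent configurations correspond to the solutions of
$$w_e(\bar y_jy_i)=0,\qquad e=(i,j),\tag{8}$$
with generic covectors, whatever the true poses and covariances. The truth is the constant solution. The linearization there is
$$w_e(\zeta_i-\zeta_j)=0,\qquad\zeta_i\in\mathfrak g.\tag{9}$$

**Lemma 2.** *Almost surely, the following holds for every cluster. Every solution of (8), and every solution of (9), on the edges inside the cluster is constant on it.*

*Proof:* We use induction on the mergers. By the induction hypothesis, $y$ assigns one motion to each current vertex being merged. Under (R1), the covectors of three parallel edges almost surely form a basis. Hence $\operatorname{pu}(\bar y_jy_i)=0$, and the two motions agree.

Under (R2), suppose that $y$ takes $k\ge2$ distinct values on the merged set. Fix the resulting partition, and let $m$ edges join different parts. By left multiplication we may assume that one value is the identity, so the values range over a manifold of dimension $3(k-1)$. On each of the $m$ edges we have $\operatorname{pu}(\bar y_jy_i)\ne0$, so (8) confines $w_e$ to a plane.

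The pairs $(y,w)$ therefore form a manifold of dimension $3(k-1)+2m$, which is less than $3m$ by (2). Its projection to $(\mathfrak g^*)^m$ is a null set, invariant under scaling each covector. By Lemma 1 it has probability zero. There are finitely many partitions, which proves the claim for (8).

The proof for (9) is the same, with $\zeta_i-\zeta_j$ in place of $\operatorname{pu}(\bar y_jy_i)$. ∎

Call a solution of (8) *regular* if the Jacobian with respect to $y$ has full row rank. The next lemma builds a second solution from reflections.

**Lemma 3.** *For a nonempty open set of covectors, the system (8) on $G^\circ$ has a regular solution with pairwise distinct entries, and the constant solution is also regular.*

*Proof:* Let $G^\circ$ have $k$ vertices, with the anchor in vertex $1$. Choose generic lines $\ell_1,\dots,\ell_k$, let $\varrho_i$ be the reflection in $\ell_i$, and put $y_i=\varrho_i\varrho_1$. These are proper motions. The motion $y_j\bar y_i=\varrho_j\varrho_i$ is a nontrivial rotation about $\ell_i\cap\ell_j$, so the $y_i$ are distinct. By (1), $\operatorname{pu}(y_j\bar y_i)$ spans the infinitesimal rotations about that point.

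Let $f_e\in\mathfrak g^*$ be any covector that annihilates these rotations, and put $w_e(a)=f_e(y_ja\bar y_i)$. Then $w_e(1)=0$ and $w_e(\bar y_jy_i)=0$, so $y$ solves (8). Under the variation $y_i\mapsto(1+\zeta_i)y_i$, the Jacobian row of edge $e$ is $\zeta\mapsto f_e(\zeta_i-\zeta_j)$. Let $U_e$ be the two-dimensional space of such rows.

Given an edge set $F$, apply (F3) to its underlying simple graph $\Gamma$ on all $k$ vertices. This gives
$$\dim\sum_{e\in F}U_e=\min_{\mathcal P}\big(3(k-|\mathcal P|)+2e_\Gamma(\mathcal P)\big)\ge|F|.$$
Indeed, the first term bounds the number of edges of $F$ inside parts, because no set is overfull. The second bounds the number between parts, because there is no triple edge. By (F2), the $f_e$ can be chosen so that $y$ is regular. The implicit function theorem then gives a regular solution with distinct entries for all nearby covectors.

Finally, use (F1) and assign the three coordinate covectors to the three forests. The rows of (9) are then independent. They are therefore independent on a dense open set of covectors, which meets the open set just found. ∎

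These lemmas give the full characterization.

**Theorem 1.** *Let all covariances be admissible, let $X^\star$ be arbitrary, and let $i,j\in V$.*

*(a) Suppose that $i$ and $j$ lie in the same cluster. If $\varepsilon=0$, then almost surely every consistent configuration has $\delta_{ij}=0$. For $\varepsilon\in(0,1]$, every MLE has $\delta_{ij}\le\Lambda\varepsilon$, where $\Lambda$ is an almost surely finite random variable that does not depend on $\varepsilon$.*

*(b) Suppose that $i$ and $j$ lie in different clusters. If $\varepsilon=0$, then with positive probability some consistent configuration has $\delta_{ij}\ne0$. Moreover, there are $\delta,\varepsilon_0>0$ with the following property. For every $\varepsilon\in[0,\varepsilon_0]$, every estimator has $\mathbb P(\delta_{ij}\ge\delta)\ge\delta$ for some ground truth obtained from $X^\star$ by moving the clusters rigidly.*

*Proof:* (a) The first assertion is Lemma 2. By (4), an MLE $\hat X$ satisfies $2\mathcal F(\hat X)\le\chi^2$. Its residuals are thus bounded uniformly in $\varepsilon$. Since $G$ is connected and anchored, $\hat X$ lies in a compact set that does not depend on $\varepsilon$. On that set $c_e-c_e^0=O(\varepsilon)$, so (4) gives $c_e^0(\hat X)=O(\varepsilon)$.

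Restrict $y$ to the cluster and normalize it so that $y_i=1$. By Lemma 2, the left side of (8) vanishes only at the constant solution and has an injective differential there. On a compact set, its norm therefore dominates a multiple of the distance to that solution. This proves the bound.

(b) For a tuple $y$ of motions indexed by clusters, let $X(y)$ be obtained by moving each cluster of $X^\star$ accordingly. By Lemmas 1 and 3, with positive probability there are two regular solutions, namely $y^0=(1,\dots,1)$ and some $y^1$ with distinct entries. Both $X(y^0)$ and $X(y^1)$ are consistent, and they disagree on the relative pose of $i$ and $j$. This proves the first assertion.

Fix such an outcome, and let $z^\circ$ be its measurements on the edges of $G^\circ$. Let $\Phi(y,\eta)$ denote the measurements on those edges produced by truth $X(y)$ and noise $\eta$, at $\varepsilon=0$. There are noise vectors $\eta^0,\eta^1$, with heading coordinates in $[-\pi/2,\pi/2]$, such that $\Phi(y^0,\eta^0)=\Phi(y^1,\eta^1)=z^\circ$.

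The map $\operatorname{Exp}$ is a local diffeomorphism at these noise vectors. Hence $(y,\eta)\mapsto(y,\Phi)$ locally parametrizes the manifold of pairs $(y,z)$ that satisfy the constraints. Regularity makes the projection of this manifold to $z$ a submersion. Thus $\Phi$ is a submersion at both points.

Choose small compact neighborhoods $Y^0,Y^1$ of $y^0,y^1$, and $\delta>0$, so that no estimate of the relative pose has error below $\delta$ for truths from both. Draw $y$ uniformly from $Y^0$ or from $Y^1$. By the submersion theorem, both resulting laws of the measurements dominate a common positive multiple of Haar measure on a ball around $z^\circ$. When all $|\gamma_e|\le1$ and $\varepsilon$ is small, $\Phi$ changes little in $C^1$. The common measure can therefore be chosen independently of $\varepsilon\le\varepsilon_0$.

Measurements inside clusters are independent of these, and their law does not depend on $y$. The failure probabilities of an estimator under the two priors thus sum to at least the mass of the common measure. Decreasing $\delta$ completes the proof. ∎

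## V. Accuracy Analysis

The constant $\Lambda$ in Theorem 1 depends on the graph. We now show that the anisotropy needed for a given typical error does not grow with the graph.

Fix a compact set $\mathcal K$ of admissible covariances and a length $R$. From here on, $C$ and $c$ denote positive constants that depend only on $\mathcal K$ and $R$, and may change from line to line.

**Lemma 4.** *If $\Sigma_e\in\mathcal K$, then $\mathbb E|\nu_e(un_e)|^{-0.95}\le C$ for every unit vector $u\in\mathfrak g$.*

*Proof:* By (7),
$$\nu_e(un_e)=A_1\cos\phi+A_2\sin\phi+A_3\,s\operatorname{sinc}\phi.$$
Nondegeneracy of (6) and compactness give $|(A_1,A_2,A_3)|\ge c$. Given $\phi$, this expression is Gaussian. A Gaussian $Z$ with mean $\mu$ and standard deviation $\tau$ satisfies $\mathbb E|Z|^{-0.95}\le C\max(|\mu|,\tau)^{-0.95}$.

If $|A_3|\ge c$, the expectation is therefore at most $C\,\mathbb E|\operatorname{sinc}\phi|^{-0.95}$. Otherwise it is at most $C\,\mathbb E|\sin(\phi-\phi_0)|^{-0.95}$ for some $\phi_0$. Both are uniformly bounded. ∎

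For $\varepsilon>0$, put $k_e(X)=1+\delta_e(X)/\varepsilon$. Let $dX$ be Haar measure on anchored configurations.

**Lemma 5.** *If $G$ is 7-edge-connected, then $\int\prod_ek_e(X)^{-0.9}\,dX\le C^M\varepsilon^{3(N-1)}$.*

*Proof:* Fix $X$, and let $T$ be a minimum spanning tree for the weights $\log k_e$. Suppose that $r\ge1$ edges of $T$ have weight above $t$. Then the edges of $G$ of weight at most $t$ leave $r+1$ components, so at least $7(r+1)/2$ edges have weight above $t$. Integration over $t\ge0$ gives
$$\sum_{e\in E}\log k_e\ge\tfrac72\sum_{e\in T}\log k_e.$$
The integrand is therefore at most $\sum_T\prod_{e\in T}k_e^{-3.15}$, where the sum runs over at most $2^M$ spanning trees.

For each tree, $X\mapsto(h_e(X))_{e\in T}$ preserves Haar measure, because $\mathrm{SE}(2)$ is unimodular. In the coordinates $h=(e^{\mathrm i\phi},v)$ with $|\phi|\le\pi/2$, Haar measure is $d\phi\,dv$ and $|\operatorname{pu}h|\ge c|(\phi,v)|$. Each tree edge thus contributes
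$$\int(1+|\operatorname{pu}h|/\varepsilon)^{-3.15}\,dh\le C\varepsilon^3.\qquad∎$$

**Theorem 2.** *Let $G$ be 7-edge-connected, let every $\Sigma_e$ lie in $\mathcal K$, and let every true edge have length at most $R$. For each $\varepsilon\in(0,1]$, with probability at least $1-2e^{-M}$, every MLE satisfies $\mathcal F\le5M$, and every $X$ with $\mathcal F(X)\le5M$ satisfies*
$$\frac1M\sum_e\log\Big(1+\frac{\delta_e(X)}{\varepsilon}\Big)\le C.\tag{10}$$
*In particular, the geometric mean and the median of the edge errors are at most $C\varepsilon$.*

*Proof:* Define
$$\Psi(X)=\prod_e\big(1+|c_e^0(X)|/\varepsilon\big)^{-0.95}\,k_e(X)^{0.05}.$$
We have $c_e^0=\nu_e((\operatorname{pu}h_e)\,n_e)$. When $\delta_e>0$, we also have $1+|c_e^0|/\varepsilon\ge k_e\min(1,|c_e^0|/\delta_e)$. Independence and Lemma 4 therefore give $\mathbb E\Psi(X)\le C^M\prod_ek_e^{-0.9}$. By Lemma 5 and Markov's inequality, with probability at least $1-e^{-M}$,
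$$\int\Psi\,dX\le C^M\varepsilon^{3(N-1)}.\tag{11}$$
With probability at least $1-e^{-M}$ we also have $\chi^2\le10M$. By (4), every MLE then has $\mathcal F\le5M$. Assume both events.

Let $\mathcal F(X)\le5M$, and put
$$b_e=2+|\mathbf e_e(X)|+|\eta_e|+|\gamma_e|+|c_e(X)|/\varepsilon.$$
Then $\sum b_e^2\le CM$ by (4), so $\prod b_e\le C^M$. Since $h_e$ is the product of the inverse residual and the inverse noise, $|h_e|\le b_e^C$. Formula (1) then gives $|c_e^0(X)-c_e(X)|\le\varepsilon b_e^C$.

Consider the configurations $x_i'=x_is_i$, where $|s_i-1|\le\varepsilon$ and the anchor is fixed. They form a set of volume at least $(c\varepsilon^3)^{N-1}$. With $g_e=\bar x_i^\star x_j^\star$, which is bounded, we have
$$h_e(X')=\bar s_j\,h_e(X)\,(\bar g_es_ig_e).$$
Hence $|c_e^0(X')|\le\varepsilon b_e^C$ and $|\delta_e(X')-\delta_e(X)|\le\varepsilon b_e^C$. It follows that
$$\Psi(X')\ge C^{-M}\prod_ek_e(X)^{0.05}.$$
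Integrating over $X'$ and comparing with (11) gives $\prod_ek_e(X)^{0.05}\le C^M$, which is (10). ∎

## VI. Algorithm Description and Convergence

The preceding results do not say how to find the MLE. We now give an efficient estimator under stronger assumptions. Throughout this section, $\Sigma_e\in\mathcal K$ and all true positions lie within distance $R$ of one another.

Let $d_i$ be the degrees, $d=\min d_i$ and $D=\operatorname{diag}(d_i)$. Let $\mathcal L$ be the graph Laplacian, and $\lambda$ the second smallest eigenvalue of $D^{-1}\mathcal L$. Every edge has effective resistance at most $2/(\lambda d)$. Writing $|\zeta|_E^2=\sum_e|\zeta_i-\zeta_j|^2$, we have
$$\sum_id_i|\zeta_i|^2\le\lambda^{-1}|\zeta|_E^2\qquad\text{whenever }\sum_id_i\zeta_i=0.\tag{12}$$

Put $L=\log M$. The estimates below remain valid if $M$ is any upper bound on $|E|$. We first assume that
$$d\ge C(L/\lambda)^7,\qquad\varepsilon\le c,\tag{13}$$
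with $C$ large and $c$ small. We set $\rho=C_1\sqrt{L^6/(\lambda^5d)}$, where $C_1$ is fixed in Lemma 6. Condition (13) makes $\rho\sqrt{L/\lambda}$ as small as needed.

Given initial poses $x_i^0$, write $x_i(\xi)=(1+\xi_i)x_i^0$ with $\xi_i\in\mathfrak g$, and define
$$W_e(a)=\nu_e(\bar x_j^0\,a\,x_i^0z_e).$$
The constraints are homogeneous in each pose, so normalization can be postponed. They take the exact form $W_e(1+\xi_i-\xi_j-\xi_j\xi_i)=0$. The algorithm freezes the last term and solves a convex quadratic program over
$$\mathcal B=\Big\{\xi:\ \xi_i\in[-\rho,\rho]^3,\ \sum_id_i\xi_i=0\Big\}.$$

> **Algorithm 1: Noise removal**
>
> 1. Compute $X^0$ as in Appendix A, and set $\xi^0=0$.
> 2. For $k=0,1,\dots$, compute
> $$\xi^{k+1}\in\arg\min_{\xi\in\mathcal B}\ \sum_eW_e\big(1+\xi_i-\xi_j-\xi_j^k\xi_i^k\big)^2.$$
> 3. Return $X(\xi^k)$, normalized and anchored.

**Lemma 6.** *Under (13), with probability at least $1-M^{-4}$, there is $\xi^\star\in\mathcal B$ such that $X(\xi^\star)$ represents $gX^\star$ for a rigid motion $g$ with $|g|\le C$.*

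*Proof:* See Appendix A. ∎

**Lemma 7.** *Under (13), with probability at least $1-2M^{-4}$, Lemma 6 holds, every $W_e$ has norm at most $C\sqrt L$, and*
$$\sum_eW_e(\zeta_i-\zeta_j)^2\ge c\,|\zeta|_E^2\qquad\text{for all }\zeta\in\mathfrak g^V.\tag{14}$$

*Proof:* With the required probability, all noise vectors have norm at most $C\sqrt L$. This bounds $W_e$.

Define $w_e$ as in Lemma 1, now using the full noise in (3), and restrict it to $\mathfrak g$. Let $I_e$ indicate that $|\eta_e|,|\gamma_e|\le1$. At $\varepsilon=0$, Lemma 1 shows that $\mathbb E[I_ew_ew_e^\top]$ is positive definite. By continuity and compactness, it is at least $cI$ for $\varepsilon\le c$.

The quadratic forms $I_ew_e(\zeta_i-\zeta_j)^2$ are independent, and each is at most $C(\lambda d)^{-1}|\zeta|_E^2$. The matrix Chernoff inequality [17] gives (14) for the $w_e$.

Replacing $X^\star$ by $gX^\star$ conjugates all covectors by the same bounded motion, which changes only the constant. By Lemma 6, the resulting covectors differ from $\pm W_e$ by at most $C\rho\sqrt L$. This is small enough to preserve (14). ∎

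**Theorem 3.** *Let every $\Sigma_e$ lie in $\mathcal K$, and let the true positions have diameter at most $R$.*

*(a) Under (13), with probability at least $1-M^{-3}$, the $k$-th iterate of Algorithm 1 has $\operatorname{RPE}\le C(\varepsilon+2^{-k})$ for every $k$.*

*(b) If $\varepsilon=0$ and $G$ is $C\log^{21}M$-edge-connected, a randomized algorithm computes $X^\star$ to $B$ bits in time polynomial in $M$ and $B$, with probability at least $1-M^{-2}$. It reads polynomially many bits of each input.*

*Proof:* (a) We may assume that Lemma 7 holds and that $\sum\gamma_e^2\le C|E|$. At $\xi^\star$, the exact constraint on edge $e$ has absolute value at most $2\varepsilon|\gamma_e|$.

Put $\Delta^k=\xi^k-\xi^\star$. The $e$-th residual of the $k$-th quadratic program, evaluated at $\xi^\star$, is then at most
$$2\varepsilon|\gamma_e|+C\rho\sqrt L\,\big(|\Delta_i^k|+|\Delta_j^k|\big).$$
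The residual vector at $\xi^{k+1}$ has no larger norm. The two residual vectors differ by $(W_e(\Delta_i^{k+1}-\Delta_j^{k+1}))_e$. Hence (12) and (14) give
$$|\Delta^{k+1}|_E\le C\varepsilon\sqrt{|E|}+C\rho\sqrt{L/\lambda}\;|\Delta^k|_E\le C\varepsilon\sqrt{|E|}+\tfrac12|\Delta^k|_E.$$
Finally, $|\Delta^0|_E\le\sqrt{|E|}$ and $\delta_e\le C|\Delta_i^k-\Delta_j^k|+C\rho(|\Delta_i^k|+|\Delta_j^k|)$. Another use of (12) proves (a).

(b) We recover a well-connected subgraph, contract it, and repeat. Let $\kappa$ be the edge connectivity of $G$, which contraction does not decrease. Suppose that the current multigraph has $n\ge2$ vertices and $m\ge\kappa n/2$ edges.

We find the subgraph by the cutting argument of [18]. Set $\varphi=1/(8\log_22M)$. Repeatedly delete the edges at any vertex of positive degree below $\kappa/8$. Whenever a component has spectral gap below $\varphi^2/2$, delete a cut of conductance at most $\varphi$, which Cheeger's inequality supplies in polynomial time.

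Deletions of the first kind remove at most $m/4$ edges. Charge each cut to the edge ends on its side of smaller volume. Each end is charged at most $\log_22M$ times, so the cuts remove at most $m/4$ edges. Some component therefore survives with $d\ge\kappa/8$ and $\lambda\ge c/L^2$. It satisfies (13), and (a) recovers its relative poses.

To contract, record the offset $s_i$ of each pose from a representative of its merged set. Replace each remaining original measurement by $s_iz_e\bar s_j$. This measures the relative pose of two representatives, with noise $s_j\eta_e\bar s_j$. The offsets are bounded, so the new covariances lie in one compact admissible set determined by $\mathcal K$ and $R$.

The sequence of subgraphs depends only on $G$. A union bound therefore covers all of the fewer than $N$ stages, with exact offsets. The inequalities used in (a) and Appendix A tolerate input errors $\omega\le M^{-C}$, which add at most $M^C\omega$ to the output error. Thus $O(B+N\log M)$ iterations and bits of precision per stage suffice. ∎

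## VII. Examples

### A. The connectivity threshold

If $G$ is 6-edge-connected and $G^\circ$ had $k\ge2$ vertices, then $G^\circ$ would have at least $3k$ edges and be overfull. Hence there is one cluster, and every pose is recovered exactly.

In a simple graph of maximum degree five, $s$ vertices span at most $\min\{5s/2,\binom s2\}\le3(s-1)$ edges. All clusters are singletons, so no relative pose of distinct vertices is almost surely determined. This includes 5-regular, 5-edge-connected simple graphs.

Each merger of $s$ vertices uses at least $3(s-1)$ edges, so full recovery requires $M\ge3(N-1)$. All three benchmarks in [1] lie below this density.

### B. A trajectory without drift

Link each pose of a trajectory to its four predecessors, where they exist, and let $N\ge8$. The first eight poses span 22 edges and form a minimal overfull set. Every later pose joins them by (R1). At $\varepsilon=0$, an arbitrarily long trajectory is therefore recovered with no error. With three predecessors, every cluster is a singleton.

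### C. Comparison with linearized and isotropic models

Let all true headings agree. Give every edge the covariance $\operatorname{diag}(\sigma^2,\sigma^2,\varepsilon^2)$ in heading, forward and sideways coordinates. The information matrix linearized at zero residual restricts to $\sigma^{-2}\mathcal L$ on forward displacements. Its inverse therefore predicts
$$\mathbb E\operatorname{RPE}^2\ge\sigma^2(N-1)/M\qquad\text{for every }\varepsilon.$$
On a 6-edge-connected graph, Theorem 1 instead gives $\operatorname{RPE}=O(\varepsilon)$ almost surely. The linearization omits the Lie bracket in
$$\nu(u\operatorname{Exp}\eta)=\nu(u)+\tfrac12\nu([u,\eta])+O(|u||\eta|^2).$$

The Lie-theoretic model is essential here. If the same noise is added in Cartesian coordinates, forward displacements form an ordinary Gaussian linear model, and exact recovery is impossible on every graph.

An isotropic chordal cost with fixed weights also misses the effect. At $\varepsilon=0$, its derivative at $X^\star$ with respect to a free position is a sum of independent, nonatomic noise terms, and so is almost surely nonzero. Its minimizers stay away from $X^\star$ as $\varepsilon\to0$. On a graph with one cluster, the error reduction achieved by the MLE over this cost therefore tends to 100%.

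## VIII. Conclusion

For admissible rank-two covariances, two contraction rules decide which relative poses can be recovered exactly from noisy measurements. On 7-edge-connected graphs, under the boundedness assumptions of Theorem 2, the typical error of the MLE is at most proportional to the smallest noise standard deviation, uniformly in the size of the graph.

The results assume that the covariances are known and that model (3) is exact. We have not tracked how the constants grow as the noise shrinks. The bracket term suggests that the gain in Section VII-C requires $\varepsilon\ll\sigma^2$. Two questions remain open: whether Theorem 2 holds for the root mean square error, and whether constant edge connectivity allows efficient recovery.

## Appendix A. Initialization

Write the true poses as $p\mapsto r_ip+t_i$. Write the measurement on $e=(i,j)$ as $p\mapsto\alpha_ep+a_e$, and its noise motion as $p\mapsto\beta_ep+b_e$. The means $\mathbb E\beta_e\ge c$ and $\mathbb Eb_e$ are determined by the covariance. The quantities
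$$\hat\alpha_e=\alpha_e/\mathbb E\beta_e,\qquad\hat a_e=a_e-\hat\alpha_e\,\mathbb Eb_e$$
are unbiased for $\bar r_ir_j$ and $\bar r_i(t_j-t_i)$. The first is bounded and the second is sub-Gaussian.

Set $T=\lceil CL/\lambda\rceil$ and $\tau=C\sqrt{TL/d}$. With large enough constants, the concentration bounds below hold together with probability at least $1-M^{-4}$.

### A. Headings

Assign the edges independently and uniformly to groups $E_0,\dots,E_T$. Let $\mathcal L_s$ be $T+1$ times the Laplacian of $E_s$. The resistance bound and the matrix Chernoff inequality give $\frac12\mathcal L\preceq\mathcal L_s\preceq\frac32\mathcal L$. Condition on such an assignment, and define
$$(Q_sv)_j=v_j+\frac{T+1}{4d_j}\sum_{e\in E_s,\ e=\{i,j\}}(\hat\alpha_ev_i-v_j),$$
with $\hat\alpha_e$ conjugated when $e$ points from $j$ to $i$. These operators are self-adjoint in $\ell^2(\pi)$, where $\pi_i=d_i/(2|E|)$.

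Let $\operatorname{clip}$ project each coordinate onto the unit disc. As in spectral synchronization [19], take a top eigenvector of $Q_0$ of unit norm, and clip it to obtain $v^0$. Then set $v^s=\operatorname{clip}(Q_sv^{s-1})$ for $s=1,\dots,T$.

For the analysis, divide coordinate $j$ by $r_j$. Then $\mathbb EQ_s=P_s:=I-D^{-1}\mathcal L_s/4$. This matrix is stochastic and self-adjoint in $\ell^2(\pi)$, and its nontrivial eigenvalues lie in $[\frac14,1-\frac\lambda8]$.

In the symmetrized form of $Q_0-P_0$, both the summand norms and the matrix variance are at most $CT/d$. The matrix Bernstein inequality [17] gives $\|Q_0-P_0\|\le\tau$. By the Davis–Kahan theorem, $\|v^0-\mu\|_\pi\le C\tau/\lambda$ for a unit complex number $\mu$.

The noise in $E_s$ is independent of $v^{s-1}$. Hoeffding's inequality therefore gives, entrywise,
$$|v^s-\mu|\le P_s|v^{s-1}-\mu|+\tau.$$
It follows that
$$\|v^T-\mu\|_\infty\le C\tau/\lambda+2\sqrt{2M}\,(1-\lambda/8)^T+T\tau\le CT\tau.$$
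Normalizing the entries of $v^T$ gives headings $\hat r_j$ within $CT\tau$ of $\mu r_j$.

### B. Positions

Starting from $\hat t=0$, apply the following update simultaneously at all vertices, $T$ times:
$$\hat t_j\leftarrow\hat t_j+\frac1{4d_j}\sum_{e=\{i,j\}}\big(\hat t_i-\hat t_j\pm\hat r_{\operatorname{tail}(e)}\hat a_e\big).$$
The sign is positive when $e$ points to $j$.

Rotate the true map by $\mu$ and translate it to have $\pi$-mean zero. Each update multiplies the position error by $I-D^{-1}\mathcal L/4$ and adds a fixed vector. By the heading bound and sub-Gaussian concentration at each vertex, that vector has entries at most $CT\tau$. The initial error is bounded and has mean zero. After $T$ updates, every position error is thus at most $CT^2\tau$.

### C. Proof of Lemma 6

We have found a bounded motion $g$ such that $gx_i^\star$ is proportional to $(1+\zeta_i)x_i^0$, with $|\zeta_i|\le\rho_0:=CT^2\tau$. For $u\in\mathfrak g$ with $|u|\le2\rho_0$, the product $(1+u)(1+\zeta_i)$ is proportional to $1+\xi_i(u)$, where $\xi_i(u)=u+\zeta_i+O(\rho_0^2)$.

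The map $u\mapsto u-\sum_i\pi_i\xi_i(u)$ sends this ball into itself, so it has a fixed point. The corresponding vector $\xi^\star=\xi(u)$ has weighted mean zero. It lies in $\mathcal B$ if $C_1$ is large enough. ∎

## Appendix B. Extension to Three Dimensions

On $\mathrm{SE}(3)$, write $\operatorname{Exp}(\omega,v)=(\mathsf R(\omega),\mathsf V(\omega)v)$. For $\omega=\theta a$ with $|a|=1$, the matrix $\mathsf V(\omega)$ fixes $a$ and acts on $a^\perp$ as $\operatorname{sinc}(\theta/2)\,\mathsf R(\omega/2)$.

Call a covariance admissible if it has rank five and a nonsingular rotational block. Its range is then
$$H=\{(\omega,v):\ \mu\cdot\omega+f\cdot v=0\},\qquad f\ne0.$$
Measurements and consistency are defined as in Section III, with $\varepsilon=0$.

**Lemma 8.** *If $h=(Q,b)$ is not the identity, then $Z_h=\{\eta\in H:h\operatorname{Exp}\eta\in\operatorname{Exp}H\}$ is a null set in $H$.*

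*Proof:* Put $p(\omega)=\mathsf V(\omega)^{-\top}f$ for $|\omega|\notin2\pi\mathbb Z$. For fixed $\omega$, the translation $t$ of $\operatorname{Exp}\eta$ ranges over the plane $p(\omega)\cdot t=-\mu\cdot\omega$.

Suppose that $Z_h$ has positive measure. Countably many local analytic branches cover the logarithms of nonidentity rotations. By analyticity, there are therefore a ball of vectors $\omega$ and one branch $\omega'(\omega)$, with $\mathsf R(\omega')=Q\mathsf R(\omega)$, such that
$$p(\omega')\cdot(Qt+b)=-\mu\cdot\omega'\tag{15}$$
on each of these planes. In particular, $Q^\top p(\omega')$ is parallel to $p(\omega)$.

Write $f_\perp(a)=f-(f\cdot a)a$. The vector
$$\sin(\theta/2)\,p(\theta a)=\sin(\theta/2)(f\cdot a)a+(\theta/2)\,\mathsf R(\theta a/2)f_\perp(a)\tag{16}$$
extends analytically to all $(\theta,a)$, and equals $-\pi f_\perp(a)$ at $\theta=2\pi$.

Suppose that $Q\ne I$. If $a$ is not along the axis of $Q$, then $Q\mathsf R(\theta a)$ is never the identity, so $\omega'$ continues analytically to $\theta=2\pi$. There it is one of the countably many logarithms of $Q$. Thus, for an open set of directions $a$, the vector $f_\perp(a)$ is parallel to one of countably many nonzero vectors. Since $f_\perp(a)\perp a$, these directions lie on countably many great circles or are parallel to $f$. This is impossible.

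Hence $Q=I$ and $\omega'=(\theta+2\pi k)a$ for an integer $k$. Passing from $\omega$ to $\omega'$ preserves the axial part of $p$ and multiplies its transverse part by $1+2\pi k/\theta$. Parallelism forces $k=0$.

Equation (15) now reads $p(\omega)\cdot b=0$. Continuation by (16) gives $f\cdot b=(f\cdot a)(a\cdot b)$ for all unit vectors $a$. Taking $a\perp f$ gives $f\cdot b=0$, and then $b=0$. So $h$ is the identity, a contradiction. ∎

**Theorem 4.** *Let all covariances on $\mathrm{SE}(3)$ be admissible. Suppose that every partition of $V$ into $k\ge2$ parts is crossed by more than $6(k-1)$ edges, as holds when $G$ is 12-edge-connected. Then, for every $X^\star$, it is almost surely the only consistent anchored configuration. If some partition is crossed by fewer than $6(k-1)$ edges, no estimator is almost surely exact for every $X^\star$.*

*Proof:* A consistent $X\ne X^\star$ partitions $V$ by the values of $y_i=x_i(x_i^\star)^{-1}$. Fix this partition, with $k\ge2$ parts and $m$ crossing edges. On each crossing edge, $\eta_e\in Z_{h_e}$ for a nonidentity motion $h_e$ determined by $y$.

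The set of such pairs $(y,\eta)$ is a countable union of bounded subanalytic sets. By Lemma 8, its fibers over $y$ have dimension at most $4m$. The fiber dimension formula [20] bounds its dimension by $6(k-1)+4m<5m$. Its projection to the noise space is therefore null, which proves the first assertion.

For the second, move the parts of the given partition rigidly and define $\Phi(y,\eta)$ as in Theorem 1. Its domain has dimension $6(k-1)+5m$, which exceeds the dimension $6m$ of its target. Choose an open set, with $\eta$ small, on which $\Phi$ has constant rank. Its fibers there have positive dimension, and distinct points of a fiber have distinct $y$.

Condition on the measurements inside the parts, whose law does not depend on $y$. An estimator is then correct at no more than one point of each fiber. By Fubini's theorem it fails almost everywhere on this open set, and hence with positive probability for some ground truth. ∎
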